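# The Arrow of Time in Partially Observed Multivariate Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize when a causal linear time series can also be described by a linear model in reversed time. Both models may have any finite number of shocks, with an arbitrary joint distribution. We impose no moment conditions, and the filters need not be rational or of full rank. We prove that a backward model exists, possibly after adding independent measurement noise, if and only if all dependence beyond some finite lag is of Gaussian type. For a vector autoregressive (VAR) process with invertible coefficient matrix and any number of hidden components, a backward model exists if and only if the observed series is Gaussian. For singular coefficient matrices, an example shows that hidden components can erase the arrow of time even when no part of the noise is Gaussian. These results extend the theorem of Bauer, Schölkopf and Peters on fully observed processes.

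## 1. Introduction

This paper asks when the direction of time can be read from a multivariate time series if only part of the underlying system is recorded. Second moments cannot decide between forward and backward state space models (Lindquist and Picci, 1979), but non-Gaussian noise can break the symmetry (Weiss, 1975; Peters et al., 2009). Bauer et al. (2016, Theorem 4) consider a VAR(1) process with finite variance that follows a VAR(1) model in both directions. They show that its noise is Gaussian if the coefficient matrix is invertible, and partly Gaussian if the matrix is not nilpotent. Their Theorem 7 treats autoregressive moving average (VARMA) processes. Their models have exactly as many shocks as observed series, which in general fails if a component is hidden or measured with error.

Related results restrict the noise or the filter in other ways. For reversibility in distribution, Tong and Zhang (2005) treat scalar noise, and Chan et al. (2006) treat noise with independent components or with further regularity properties. Velasco (2020) identifies VARMA dynamics from cumulants when the transfer function is nonsingular. Geiger et al. (2015) allow hidden components, but take the time direction as given; their non-Gaussian results assume independent noise components and at most as many hidden as observed series. Dasgupta et al. (2026) study reverse-time models for the full state of a non-Gaussian linear recursion. We know of no earlier criterion for an arbitrary number of dependent shocks.

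With more shocks than series, the noise cannot in general be recovered from the observations, so there are no residuals to which the Darmois–Skitovich theorem could be applied. We keep the classical device of taking finite differences of log characteristic functions (Kagan et al., 1973). After smoothing, it gives an identity on the two-dimensional torus, similar to the bispectral identities of Lii and Rosenblatt (1982). The main step is to analyze this identity when one filter is analytic inside the unit circle and the other outside.

The rest of Section 1 fixes the definitions. Section 2 states the result for partially observed VAR processes, and Section 3 states the general theorem from which it follows. All proofs are collected in Section 4.

### 1.1 Notation and first properties of linear processes

We call a $K$-dimensional series $X$ *forward linear* if

$$X_t=\sum_{j\ge0}\Psi_jZ_{t-j},\qquad \sum_j\|\Psi_j\|<\infty, \tag{1}$$

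where the $\Psi_j$ are real $K\times m$ matrices, the $Z_t$ are i.i.d. in $\mathbb R^m$, and the series converges almost surely. Both $m$ and the law of $Z_t$ are arbitrary. We put $\Psi_j=0$ for $j<0$ and $\Psi(z)=\sum_j\Psi_jz^j$.

A series $Y$ is *backward linear* if $(Y_{-t})$ is forward linear. A *finite moving average* is a process (1) with finitely many nonzero $\Psi_j$. Shifting its noise shows that it is also backward linear. Gaussian laws may be degenerate and have any mean.

**Definition 1 (Reversibility)** *A forward linear process $X$ is* time-reversible *if it has the law of a backward linear process. It is* reversible up to noise *if*

$$X+N+G\overset d=Y+G', \tag{2}$$

*where $Y$ is backward linear, $N$ is a finite moving average, $G$ and $G'$ are Gaussian processes, and the summands on each side are independent.*

For example, $N$ may be i.i.d. measurement error with any distribution.

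For a finitely supported sequence $x=(x_t)$ in $\mathbb R^K$, let $\|x\|=\sup_t|x_t|$ and $(\Psi^*x)_s=\sum_t\Psi_{t-s}^\top x_t$. Let $\varphi$ be the characteristic function of $Z_0$, and let $\psi$ be its principal logarithm on a ball around zero where $|\varphi-1|\le1/2$. If all $(\Psi^*x)_s$ lie in this ball, then

$$\varphi_X(x):=\mathrm E\,e^{i\sum_tx_t^\top X_t}=e^{L(x)},\qquad L(x)=\sum_s\psi\big((\Psi^*x)_s\big). \tag{3}$$

The tails of (1) tend to zero in probability, so their characteristic functions tend to one locally uniformly. Hence the series in (3) converges and is continuous in $x$ on every finite time window.

We write $\Delta_hf(x)=f(x+h)-f(x)$. For $u\in\mathbb R^K$, the sequence $u_{[t]}$ equals $u$ at time $t$ and zero elsewhere.

**Definition 2 (Gaussian coupling)** *$X$ has* Gaussian coupling beyond lag $q$ *if there are $\delta>0$ and real matrices $B_k$ with $\sum_{k\ge q}\|B_k\|<\infty$ such that*

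$$\Delta_{u_{[0]}}\Delta_{v_{[k]}}L(x)=-u^\top B_kv\qquad\text{for all }k\ge q\text{ and }\|x\|,|u|,|v|\le\delta. \tag{4}$$

This is a property of the law of $X$. It is a local variant of the $Q$-independence of Kagan and Székely (2016). When moments exist, it forces every joint cumulant of order at least three to vanish as soon as two of its time indices differ by $q$ or more.

We will use the following fact several times. *If $f$ is the logarithm of a characteristic function and $\Delta_a\Delta_bf(0)$ agrees near zero with a bilinear form $\beta(a,b)$, then the law is Gaussian.* Indeed, $f(a)-\beta(a,a)/2$ is continuous and locally additive, hence linear. A characteristic function that agrees near zero with an entire function agrees with it everywhere.

### 1.2 Relation to the fully observed case

By Lemma 2 of Bauer et al. (2016), a process that is time-reversible in their sense is backward linear. A forward linear process with $(X_t)\overset d=(X_{-t})$ is also time-reversible. Our necessary conditions therefore apply to both notions.

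Partial observation creates reversible processes of a new kind.

**Example 3 (A hidden component can erase the arrow of time)** Let $\ell_t$ be i.i.d. with density $e^{-|\ell|}/2$, with positive and negative parts $\ell_t^\pm$. Consider the stationary VAR(1) process

$$X_t=\tfrac12V_{t-1}+\ell_t^+,\qquad V_t=\tfrac12V_{t-1}+\ell_t^-,$$

in which $V$ is hidden. The coefficient matrix is not nilpotent, and $\ell_t^-$ affects $X$ at all later times. No nonzero linear combination of $\ell_t^+$ and $\ell_t^-$ is Gaussian. Nevertheless, $X$ is i.i.d.

To see this, let $E,E'$ be independent standard exponential variables. Then $\min(E,E')\overset d=E/2$ is independent of $E-E'\overset d=\ell_t$. So if $V_{t-1}$ is standard exponential, then $(X_t,V_t)\overset d=(E,E')$. The stationary law of $V$ is therefore standard exponential; $V$ is the exponential autoregression of Gaver and Lewis (1980). By induction on $t$, the variables $X_s,\dots,X_t,V_t$ are independent and standard exponential.

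## 2. Time reversibility of partially observed VAR processes of order one

Let

$$S_t=\Phi S_{t-1}+Z_t\in\mathbb R^d,\qquad X_t=CS_t\in\mathbb R^K, \tag{5}$$

where $\Phi$ has spectral radius less than one, $Z_t$ is i.i.d. with $\mathrm E\log^+|Z_t|<\infty$, and $S$ is the stationary solution. Then $X$ is forward linear with $\Psi_j=C\Phi^j$.

We assume observability, that is, $\bigcap_{j<d}\ker C\Phi^j=\{0\}$. This costs nothing. Otherwise we pass to the quotient by this $\Phi$-invariant subspace, which leaves $X$ unchanged and preserves invertibility of $\Phi$. Let $g$ be the logarithm of the characteristic function of $S_0$ near zero.

**Theorem 4 (Time-identifiability with hidden components)**

(i) *The process $X$ in (5) is reversible up to noise if and only if there is a real bilinear form $\beta$ such that*

$$\Delta_c\Delta_pg(y)=\beta(c,p) \tag{6}$$

*for all sufficiently small $c\in\operatorname{range}C^\top$, $p\in\operatorname{range}(\Phi^\top)^d$ and $y\in\mathbb R^d$.*

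(ii) *If $\Phi$ is invertible, the following are equivalent: $X$ is time-reversible; $X$ is reversible up to noise; $X$ is Gaussian; $Z_t$ is Gaussian.*

Condition (6) says that the observed directions and the persistent directions of the state interact only through a quadratic term. In Example 3, it holds with $\beta=0$.

For $C=I$, part (ii) contains Theorem 4(i) of Bauer et al. (2016). It allows a single observed coordinate of an arbitrarily large system. It also excludes all backward linear models, whatever their order and number of shocks.

## 3. Time reversibility of general linear processes

### 3.1 The characterization

**Theorem 5 (Reversibility up to noise is equivalent to Gaussian coupling)** *For every forward linear process $X$, the following are equivalent.*

(a) *$X$ is reversible up to noise.*

(b) *$X$ has Gaussian coupling beyond some finite lag.*

(c) *There are finite moving averages $N,N'$ and a backward linear Gaussian process $G$ such that $X+N\overset d=N'+G$, with independent summands on each side. In particular, $X+N$ is time-reversible.*

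*If the filters of $X$ and $Y$ in (a) are only square-summable, then (4) still holds for some $q$, with $\|x\|$ taken to be the $\ell^2$ norm and without summability of $(B_k)$.*

Gaussian processes and finite moving averages are the evident cases in which the direction cannot be identified. By (c), every other case arises from these by cancelling an independent finite moving average. If (b) fails, no backward linear model fits, and this remains true after adding any independent Gaussian or finite moving average noise.

### 3.2 VARMA processes of higher order and long memory

A causal VAR($p$) process with invertible last coefficient has an invertible companion matrix. Subsampling replaces this matrix by one of its powers. By Theorem 4(ii), any linear observation of such a process, at any sampling rate, is time-reversible if and only if it is Gaussian.

For fully observed VARMA processes, we obtain the conclusion of Theorems 4(ii) and 7 of Bauer et al. (2016) in a precise form and under a weaker hypothesis.

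**Corollary 6** *Let $X$ be a causal VARMA process with $K$-dimensional noise and filter $\Psi(z)=\Phi(z)^{-1}\Theta(z)$, where $\Phi(0)=\Theta(0)=I$. Let $\mathcal V=\{v:\Psi_jv=0\text{ for all large }j\}$. If $X$ is reversible up to noise, then the projection of $Z_t$ onto $\mathcal V^\perp$ is Gaussian.*

The Gaussian part consists of linear combinations of the noise. These need not be coordinates, since reversibility is invariant under a change of basis.

Write $\mathbb C(z)$ for the field of rational functions.

**Corollary 7** *Allow square-summable filters, and suppose that the $\mathbb C(z)$-span of the entries of $\Psi$ contains no nonzero rational function. Then $X$ is reversible up to noise if and only if it is Gaussian.*

This covers the fractional filters $\Psi(z)=\sum_{k=1}^n(1-z)^{-d_k}R_k(z)$, where $0<d_k<1/2$ and the rational matrices $R_k$ have no poles in the closed unit disc. Continuation around $z=1$ multiplies $(1-z)^{-d_k}$ by $e^{-2\pi id_k}\ne1$, so a single-valued element of their span is zero.

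### 3.3 A functional equation on the torus

Let $\mathbb T$ be the unit circle with normalized Lebesgue measure. Let $H^2\subset L^2(\mathbb T)$ consist of the functions whose Fourier coefficients of negative index vanish. The following result is the core of the argument.

**Proposition 8** *Let $\Psi$ and $\Lambda$ be matrix functions with $K$ rows such that $\Psi(z)$ and $\Lambda(1/z)$ have entries in $H^2$. Suppose that measurable matrix functions $D,\widetilde D$ satisfy*

$$M(z,w):=\Psi(z)D(zw)\Psi(w)^\top=\Lambda(z)\widetilde D(zw)\Lambda(w)^\top\quad\text{a.e. on }\mathbb T^2. \tag{7}$$

*Then, for almost every $\zeta$, the function $z\mapsto M(z,\zeta/z)$ is a Laurent polynomial with exponents in $(-q,q)$, where $q$ depends only on $\Psi$. Under the hypothesis on $\Psi$ in Corollary 7, $M=0$.*

General trilinear functional equations have nontrivial solutions built from elliptic functions (see Bykovskii, 2016). The one-sided analyticity of the two filters is what excludes them here.

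## 4. Proofs

### 4.1 Two lemmas

Identities in Sections 4.1 and 4.2 hold almost everywhere. Put $\zeta=zw$. Any two of $z,w,\zeta$ are independent and uniform on $\mathbb T$.

Let $\mathcal F$ be the space of measurable functions on $\mathbb T$, modulo null functions. It is a vector space over $\mathbb C(z)$. Let $\mathcal H_+$ be the $\mathbb C(z)$-span of $H^2$, and let $\mathcal H_-=\{f(1/z):f\in\mathcal H_+\}$. Then

$$\mathcal H_+\cap\mathcal H_-=\mathbb C(z), \tag{8}$$

because a common element, multiplied by a suitable nonzero polynomial, has finitely many nonzero Fourier coefficients.

We use three algebras of functions on $\mathbb T^2$:

- $\mathcal C$ is generated by measurable functions of $\zeta$, rational functions of $z$ and rational functions of $w$.
- $\mathcal S_z$ is generated by $\mathcal C$ and measurable functions of $w$.
- $\mathcal S_w$ is generated by $\mathcal C$ and measurable functions of $z$.

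**Lemma 9** *Let the entries of a vector $f$ be linearly independent over $\mathbb C(z)$ and lie all in $\mathcal H_+$ or all in $\mathcal H_-$. If $a$ has entries in $\mathcal S_z$ and $f(z)^\top a(z,w)=0$, then $a=0$. The same holds with $z$ and $w$ exchanged.*

**Proof** By inverting the variables if necessary and clearing denominators, we may assume that $f=\sum_{j\ge0}f_jz^j$ has entries in $H^2$ and that

$$a=\sum_k\beta_k(s)\alpha_k(\zeta),\qquad s=1/w,\quad z=s\zeta .$$

The sum is finite, the $\alpha_k$ are vectors over $\mathcal F$, and the scalars $\beta_k\in\mathcal F$ are linearly independent over $\mathbb C$. Suppose some $\alpha_k\ne0$.

Let $\mathcal N$ be the field of quotients of bounded holomorphic functions on the disc. It contains $H^2$, and its nonzero elements have finite nonzero boundary values almost everywhere (Duren, 1970, Chapter 2). So $\mathcal F$ is a vector space over $\mathcal N$. For almost every fixed $s$,

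$$\sum_k\beta_k(s)\,f(s\zeta)^\top\alpha_k(\zeta)=0 \tag{9}$$

is an $\mathcal N$-linear relation among the entries of the $\alpha_k$. Apply one $\mathcal N$-linear functional $\mathcal F\to\mathcal N$ that does not annihilate all these entries, and clear denominators. We obtain (9) with bounded holomorphic $\alpha_k(\zeta)=\sum_n\alpha_{k,n}\zeta^n$, not all zero. Comparing Taylor coefficients gives

$$\sum_k\beta_k(s)\sum_{j\le n}s^jf_j^\top\alpha_{k,n-j}=0\qquad(n\ge0).$$

These are $\mathbb C(s)$-linear relations among the $\beta_k$. Since the $\beta_k$ are independent over $\mathbb C$, some entry of some vector $\sum_k\beta_k\alpha_{k,n}$ is nonzero in $\mathcal F$. Apply a $\mathbb C(s)$-linear functional that does not annihilate this entry, and clear denominators again.

Now (9) holds for $|s|\le1$ and $|\zeta|<1$, with polynomials $\beta_k$, and $\sum_k\beta_k(s)\alpha_k(\zeta)\not\equiv0$. Fix $\zeta_0\ne0$ at which this sum is a nonzero polynomial in $s$. Substituting $s=z/\zeta_0$ gives a nontrivial polynomial relation among the entries of $f$, a contradiction. ∎

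The second lemma is an analogue over $\mathbb C(z)$ of Levi-Civita's theorem on functions whose translates span a finite-dimensional space.

**Lemma 10** *Let $h\in\mathcal F$. If the rotations $h(\theta\,\cdot)$, for $\theta$ in a set $E$ of positive measure, span a finite-dimensional space over $\mathbb C(z)$, then $h$ is rational.*

**Proof** Call this span $V(E)$, and let it be spanned by the rotations by $\theta_1,\dots,\theta_r$. Since rotations commute, $V(E\cdot E)$ lies in the sum of the rotations of $V(E)$ by the $\theta_i$. By Steinhaus' theorem, $E\cdot E$ contains an arc. Iterating shows that the rotation-invariant space $V(\mathbb T)$ is finite-dimensional. Let $H$ be a vector whose entries form a basis.

We first show that $H$ can be chosen bounded. For each $\theta$, there are a nonzero polynomial $p_\theta$ and a polynomial matrix $P_\theta$ with

$$p_\theta(z)H(z)=P_\theta(z)H(\theta z). \tag{10}$$

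Fix an integer $n$ and an arc $I$ with rational endpoints. Consider the $\theta$ for which (10) can be achieved with degrees and coefficients bounded by $n$ and with $|p_\theta|\ge1$ on $I$. They form a closed set, because rotation is continuous in measure. These countably many sets cover $\mathbb T$, so by Baire's theorem one of them contains an arc $J$.

Thus $|H(z)|\le\kappa|H(\theta z)|$ for some $\kappa$ and almost all $(\theta,z)\in J\times I$. Choose $\kappa'$ such that $\{|H|>\kappa'\}$ has smaller measure than $J$. Then $|H|\le\kappa\kappa'$ almost everywhere on $I$. By (10), $p_\theta H$ is bounded on $\theta^{-1}I$. Finitely many such arcs cover $\mathbb T$, so a nonzero polynomial multiple of $H$ is bounded. We use it as our basis.

Let $h_0$ be an entry of $H$. For some $n$ and infinitely many $\theta$, a nontrivial complex combination of the functions $(\theta z)^kh_0(\theta z)$, $0\le k\le n$, lies in the complex span of the functions $z^lH_i(z)$, $0\le l\le n$. List the latter, which are linearly independent, as $e_1,\dots,e_\nu$. Consider the matrix with rows indexed by $j\in\mathbb Z$ and columns

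$$\big(\theta^j\widehat h_0(j-k)\big)_j\quad(0\le k\le n),\qquad\big(\widehat e_i(j)\big)_j\quad(1\le i\le\nu).$$

Its maximal minors are Laurent polynomials in $\theta$ with infinitely many zeros, so they vanish identically. Hence there are polynomials $c_k,d_i$, not all zero, such that

$$\theta^j\sum_kc_k(\theta)\widehat h_0(j-k)=\sum_id_i(\theta)\widehat e_i(j)\qquad\text{for all }j\text{ and }\theta .$$

Some $c_k$ is nonzero, because the $e_i$ are independent. For large $|j|$, the two sides have no power of $\theta$ in common, so both vanish. Fix $\theta$ with some $c_k(\theta)\ne0$. Then $\big(\sum_kc_k(\theta)z^k\big)h_0(z)$ is a Laurent polynomial. So every entry of $H$ is rational, and so is $h$. ∎

### 4.2 Proof of Proposition 8

**Proof** Fix a nonzero entry $\mu$ of $M$. Steps 1–3 show that $\mu\in\mathcal C$.

*Step 1: minimal representations.* By (7), we can write

$$\mu=f(z)^\top E\,f'(w)=h(z)^\top\widetilde E\,h'(w),$$

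with vectors $f,f'$ over $\mathcal H_+$, vectors $h,h'$ over $\mathcal H_-$, and matrices $E,\widetilde E$ over $\mathcal C$. Primes do not denote derivatives. Choose the total length of the four vectors minimal. The entries of each vector are then independent over $\mathbb C(z)$. Let $f$ and $h$ have lengths $m$ and $n$.

For almost every $\zeta$, the matrix $E_\zeta(z)=E(z,\zeta/z)$ is rational in $z$. We claim that

$$v\in\mathcal F^m,\quad v(z)^\top E=0\quad\Longrightarrow\quad v=0. \tag{11}$$

Otherwise, apply a $\mathbb C(z)$-linear functional to the relations $v^\top E_\zeta=0$ to obtain a nonzero rational $v$ with the same property. If $v_i\ne0$, then replacing $f$ by $f-(f_i/v_i)v$ removes one entry, contrary to minimality. The same argument applies to $\widetilde E$, and also with $z$ and $w$ exchanged.

*Step 2: a change of basis between the representations.* Put $a=Ef'(w)$ and $b=\widetilde Eh'(w)$. These vectors have entries in $\mathcal S_z$, and $f(z)^\top a=h(z)^\top b$.

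Let $R(z)\subset\mathbb C^m\times\mathbb C^n$ be the smallest subspace that contains $V=(a,b)$ for almost every $w$. It is the range of $\int VV^*/(1+|V|^2)\,dw$, so it is measurable in $z$. If $v(z)^\top a=0$, then Lemma 9 in the variable $w$ gives $v^\top E=0$, and (11) gives $v=0$. Hence $R(z)$ projects onto $\mathbb C^m$. Likewise it projects onto $\mathbb C^n$.

For an i.i.d. uniform sequence $(\theta_k)$, the vectors $V(z,\theta_kw)$ span $R(z)$ almost surely. By Fubini's theorem, we can fix one sequence for which this holds at almost every $(z,w)$. Write $(a_k,b_k)=V(z,\theta_kw)$. These vectors have entries in $\mathcal S_z$ and satisfy $f(z)^\top a_k=h(z)^\top b_k$.

Suppose $\dim R(z)>n$ with positive probability. After relabeling, there is a set of positive measure on which $(a_0,b_0),\dots,(a_n,b_n)$ are independent and $b_1,\dots,b_n$ form a basis. Let $c_0,\dots,c_n\in\mathcal S_z$ be the signed maximal minors of $(b_0,\dots,b_n)$. Then $\sum_kc_kb_k=0$ on all of $\mathbb T^2$, so $f(z)^\top\sum_kc_ka_k=0$. Lemma 9 gives $\sum_kc_ka_k=0$. Since $c_0\ne0$ on the chosen set, this contradicts independence.

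Thus $\dim R(z)=n$, and by symmetry $\dim R(z)=m$. So $R(z)$ is the graph of an invertible measurable matrix $T(z)$, and

$$b=T(z)a,\qquad f=T^\top h .$$

The second identity holds because the values of $a$ span $\mathbb C^m$.

Form square matrices $\mathbf a,\mathbf b$ from any $m$ of the pairs $(a_k,b_k)$. Then $\det(\mathbf a)\,T=\mathbf b\operatorname{adj}(\mathbf a)$ has entries in $\mathcal S_z$. At almost every point, one of these countably many determinants is nonzero.

Exchanging $z$ and $w$ gives an invertible $T'$ with $f'=T'^\top h'$. It also gives countably many $\sigma\in\mathcal S_w$, with almost no common zeros, such that $\sigma T'(w)$ has entries in $\mathcal S_w$.

*Step 3: the change of basis is rational.* The identity $b=Ta$ now reads

$$\big(T(z)E\,T'(w)^\top-\widetilde E\big)h'(w)=0 .$$

Multiply by each $\sigma$ and apply Lemma 9 in the variable $w$. It follows that the matrix in parentheses vanishes. With $U=(T'^\top)^{-1}$, we get

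$$T(z)E_\zeta(z)=\widetilde E_\zeta(z)\,U(\zeta/z)\qquad\text{for almost every }\zeta. \tag{12}$$

By (11), no proper subspace of $\mathbb C(z)^m$ contains the columns of $E_\zeta$ for almost every $\zeta$. Choosing one point at a time, we find a set $\Omega\subset\mathbb T^m$ of positive measure on which the columns of $E_{\zeta_1},\dots,E_{\zeta_m}$ span $\mathbb C(z)^m$ and (12) holds at each $\zeta_i$. For such a tuple, the entries of $T(z)$ lie in the $\mathbb C(z)$-span of the entries of the matrices $U(\zeta_i/z)$.

By Fubini's theorem, there is a fixed tuple $(\zeta_i^0)$ such that $(\theta\zeta_i^0)\in\Omega$ for a set of $\theta$ of positive measure. For these $\theta$, the entries of $T(\theta z)$ lie in the span of the entries of the $U(\zeta_i^0/z)$. This finite-dimensional space does not depend on $\theta$, so $T$ is rational by Lemma 10.

By (8), $f=T^\top h$ is rational. By symmetry, so is $f'$. Hence $\mu\in\mathcal C$.

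*Step 4: the poles cancel.* Let $\mathcal M$ be the module over the principal ideal domain $\mathbb C[z,z^{-1}]$ generated by $1$ and the entries of $\Psi$. Its submodule $\mathcal M\cap\mathbb C(z)$ is finitely generated and contains $1$. It is therefore generated by $1/p$, for a polynomial $p$ with $p(0)\ne0$. Since $z^k/p\in H^2$ for some $k$, the polynomial $p$ has no zeros in the closed unit disc.

The quotient of $\mathcal M$ by this submodule is finitely generated and torsion-free, hence free. So $\mathcal M$ has a basis $F=(1/p,F_1,\dots,F_r)$, which is independent over $\mathbb C(z)$. Expanding $\Psi$ in this basis gives

$$\mu=F(z)^\top\Gamma F(w),$$

where the entries of $\Gamma$ have the form $\sum_{|l|<q}\gamma_l(\zeta)z^l$ and $q$ depends only on $\Psi$. As $\mu\in\mathcal C$, we may apply Lemma 9, first in $z$ and then in $w$, to compare the coefficients of $1/p$. This gives

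$$\mu=\frac{\Gamma_{00}}{p(z)p(w)} .$$

So the poles of $z\mapsto\mu(z,\zeta/z)$ in $\mathbb C\setminus\{0\}$ are among the points $\lambda$ and $\zeta/\lambda$, where $p(\lambda)=0$ and $|\lambda|>1$. The same argument for $\Lambda$ places them among the points $1/\lambda'$ and $\zeta\lambda'$, for finitely many $\lambda'$ with $|\lambda'|>1$. These two sets are disjoint unless $\zeta=\lambda/\lambda'$.

Hence $\mu(z,\zeta/z)$ is a Laurent polynomial for almost every $\zeta$. The product $p(z)p(\zeta/z)$ stays away from zero as $z\to0$ and as $z\to\infty$, so the exponents lie in $(-q,q)$.

Finally, assume the hypothesis of Corollary 7, and let $F$ instead be a $\mathbb C(z)$-basis of the span of the entries of $\Psi$. Then $(1,F)$ is independent, and $\mu\cdot1-F(z)^\top a=0$ for some $a$ over $\mathcal S_z$. Since $\mu\in\mathcal C$, Lemma 9 gives $\mu=0$. ∎

### 4.3 Proof of Theorem 5

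**Proof that (a) implies (b).** We treat absolutely summable and square-summable filters together. With the respective norm, $\sup_s|(\Psi^*x)_s|\le\text{const}\cdot\|x\|$ in both cases.

*Step 1: differences.* Write $Y$ and $N$ as backward linear processes, and place their filters side by side in $\Lambda(z)=\sum_{j\le0}\Lambda_jz^j$. Let $\widetilde\psi(y,y')=\psi_Y(y)-\psi_N(y')$ be the difference of the log characteristic functions of their noise vectors. Choose $r>0$ such that all three noise characteristic functions are within $1/2$ of one on the ball of radius $4r$.

By (2) and uniqueness of continuous logarithms,

$$\sum_s\psi\big((\Psi^*x)_s\big)=\sum_s\widetilde\psi\big((\Lambda^*x)_s\big)+Q_0(x) \tag{13}$$

on the convex set where all arguments lie in this ball. Here $Q_0$ comes from $G,G'$ and is a polynomial of degree at most two.

For an independent copy $Z'$ of $Z=Z_0$,

$$\varphi(a+b+c)\varphi(a)-\varphi(a+b)\varphi(a+c)=\tfrac12\mathrm E\Big[e^{ia^\top(Z+Z')}\big(e^{ib^\top Z}-e^{ib^\top Z'}\big)\big(e^{ic^\top Z}-e^{ic^\top Z'}\big)\Big].$$

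Put $\rho=1-|\varphi|^2$. By Cauchy–Schwarz, the right side has modulus at most $\sqrt{\rho(b)\rho(c)}$. On our ball, $|\varphi|\ge1/2$ and $|\operatorname{Im}\psi|\le\pi/6$. Dividing by $\varphi(a+b)\varphi(a+c)$ and taking the principal logarithm therefore gives

$$|\Delta_b\Delta_c\psi(a)|\le\text{const}\cdot\sqrt{\rho(b)\rho(c)}, \tag{14}$$

uniformly in $a$, provided the four arguments lie in the ball. Taking real parts in (3) shows that $\sum_s\rho((\Psi^*x)_s)<\infty$ for small $x$. The same bounds hold for $Y$ and $N$. Thus the mixed second differences of both series in (13) have summable majorants that do not depend on the base point.

*Step 2: smoothing.* We regard $\psi$ as a function on the span of the columns of all $\Psi_j^\top$, and treat $\widetilde\psi$ likewise. In orthonormal coordinates on these spaces, no nonzero real vector is annihilated by all $\Psi_j$, or by all $\Lambda_j$.

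We can therefore choose finitely many common Lebesgue points $\omega_l\in\mathbb T$ of $\Psi$ and $\Lambda$ such that the real-linear maps

$$(c_l)\mapsto\operatorname{Re}\sum_l\Psi(\omega_l)^\top c_l,\qquad(c_l)\mapsto\operatorname{Re}\sum_l\Lambda(\omega_l)^\top c_l\qquad(c_l\in\mathbb C^K)$$

are both onto. Let the $c_l$ be independent random vectors with smooth, compactly supported, radial densities. Define

$$\xi_t^{(n)}=(1-|t|/n)_+\operatorname{Re}\sum_l\omega_l^tc_l .$$

The matrix $\sum_t(1-|t|/n)_+\omega_l^t\Psi_{t-s}$ is the Fejér mean of $z^s\Psi(z)$ at $\omega_l$. By the Fejér–Lebesgue theorem, it converges to $\omega_l^s\Psi(\omega_l)$. Its norm is at most the Fejér mean of $\|\Psi\|$ at $\omega_l$, which is bounded in $n$. So $(\Psi^*\xi^{(n)})_s$ is uniformly bounded and converges to

$$\eta_s=\operatorname{Re}\sum_l\omega_l^s\Psi(\omega_l)^\top c_l .$$

The law of $\eta_s$ does not depend on $s$ and has a smooth, compactly supported density. The same holds for $\Lambda$, with limit $\widetilde\eta_s$.

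Take $\varepsilon>0$ so small that all these vectors, multiplied by $\varepsilon$, have norm at most $r$. The functions

$$\psi_\varepsilon(a)=\mathrm E\,\psi(a+\varepsilon\eta_0),\qquad\widetilde\psi_\varepsilon(a)=\mathrm E\,\widetilde\psi(a+\varepsilon\widetilde\eta_0)$$

are smooth, with bounded derivatives, on the ball of radius $3r$. Choose $\delta$, independent of $\varepsilon$, such that $\|x\|\le3\delta$ implies $|(\Psi^*x)_s|\le r$ and $|(\Lambda^*x)_s|\le r$ for all $s$.

Fix $x$ with $\|x\|\le3\delta$. For small $u,v$, apply $\Delta_{u_{[i]}}\Delta_{v_{[j]}}$ to (13) at the point $x+\varepsilon\xi^{(n)}$. Let $n\to\infty$ and take expectations, using (14). This gives the differenced identity at $x$, with $\psi_\varepsilon,\widetilde\psi_\varepsilon$ in place of $\psi,\widetilde\psi$.

Now replace $u,v$ by $\tau u,\tau v$, divide by $\tau^2$, and let $\tau\to0$. Dominated convergence applies because the filters are square-summable. Subtracting the resulting identity at $x=0$ removes $Q_0$ and leaves

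$$\sum_s\Psi_{i-s}D_s\Psi_{j-s}^\top=\sum_s\Lambda_{i-s}\widetilde D_s\Lambda_{j-s}^\top\qquad(i,j\in\mathbb Z). \tag{15}$$

Here $D_s=\nabla^2\psi_\varepsilon((\Psi^*x)_s)-\nabla^2\psi_\varepsilon(0)$, and $\widetilde D_s$ is defined in the same way.

*Step 3: applying Proposition 8.* The Hessians are Lipschitz, so $(D_s)$ and $(\widetilde D_s)$ are square-summable. Put $D(\zeta)=\sum_sD_s\zeta^s$, and similarly $\widetilde D$. By Cauchy–Schwarz, both sides of (7) are integrable on $\mathbb T^2$. Their Fourier coefficients are the two sides of (15), so (7) holds.

Since $z^iw^j=z^{i-j}\zeta^j$, Proposition 8 shows that (15) vanishes for $|i-j|\ge q$. The integer $q$ depends on neither $x$ nor $\varepsilon$. Hence, for $k\ge q$ and $\|x\|\le3\delta$,

$$\sum_s\Psi_{-s}\nabla^2\psi_\varepsilon\big((\Psi^*x)_s\big)\Psi_{k-s}^\top=\sum_{j\ge0}\Psi_j\nabla^2\psi_\varepsilon(0)\Psi_{j+k}^\top=:-B_k^\varepsilon .$$

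*Step 4: removing the smoothing.* Let $\|x\|,|u|,|v|\le\delta$. Integrating over the parallelogram at $x$ spanned by $u_{[0]}$ and $v_{[k]}$ gives

$$\sum_s\Delta_{\Psi_{-s}^\top u}\Delta_{\Psi_{k-s}^\top v}\psi_\varepsilon\big((\Psi^*x)_s\big)=-u^\top B_k^\varepsilon v .$$

By (14), the left side converges to $\Delta_{u_{[0]}}\Delta_{v_{[k]}}L(x)$ as $\varepsilon\to0$. So $B_k^\varepsilon$ has a limit $B_k$, and (4) holds. The matrices $B_k$ are real because $L(-x)=\overline{L(x)}$.

All sequences $(B_k^\varepsilon)_{k\ge q}$ lie in the finite-dimensional space of sequences $\big(\sum_j\Psi_j\Sigma\Psi_{j+k}^\top\big)_{k\ge q}$, with $\Sigma$ a complex matrix. This space is closed under pointwise limits. If the filter is absolutely summable, so are all its elements. This proves (b) and the last statement of the theorem.

**Proof that (b) implies (c).** We may assume $q\ge1$. Write $x_I$ for the restriction of $x$ to a set of times $I$. For $\|x\|\le\delta$, stationarity and repeated use of (4) give

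$$L(x_{[t,\infty)})-L(x_{(t,\infty)})=L(x_{[t,t+q)})-L(x_{(t,t+q)})-\sum_{k\ge q}x_t^\top B_kx_{t+k}.$$

Let $\varphi_1$ and $\varphi_2$ be the characteristic functions of $(X_0,\dots,X_{q-1})$ and $(0,X_1,\dots,X_{q-1})$. Put $x^t=(x_t,\dots,x_{t+q-1})$ and $Q(x)=\sum_t\sum_{k\ge q}x_t^\top B_kx_{t+k}$. Summing over $t$ yields

$$\varphi_X(x)\prod_t\varphi_2(x^t)=e^{-Q(x)}\prod_t\varphi_1(x^t)\qquad(\|x\|\le\delta).$$

Let $\chi$ be a characteristic function on $\mathbb R^{Kq}$ supported in the ball of radius $\delta$, such as the normalized self-convolution of a small even bump function. For every $\sigma>0$ and *every* finitely supported $x$,

$$\varphi_X(x)\prod_t\Big[(\varphi_2\chi)(x^t)\,e^{-\sigma^2|x_t|^2/2}\Big]=e^{-Q(x)-\sigma^2\sum_t|x_t|^2/2}\prod_t(\varphi_1\chi)(x^t), \tag{16}$$

since both sides vanish if $\|x\|>\delta$.

If $(U_t^{0},\dots,U_t^{q-1})$ is i.i.d. with characteristic function $\phi$, then $\prod_t\phi(x^t)$ is the characteristic function of the process $\sum_{j<q}U_{t-j}^{j}$. So the two products in (16) belong to finite moving averages $N$ and $N'$.

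It remains to realize the exponential factor. Put $B_k=0$ for $1\le k<q$. For large $\sigma$, the contraction principle in a small ball of $\ell^1$ gives a solution of

$$H_0=-\tfrac12\sum_{j\ge0}H_jH_j^\top,\qquad H_k=\sigma^{-2}B_k-\sum_{j\ge0}H_{j+k}H_j^\top\quad(k\ge1).$$

With i.i.d. standard Gaussian vectors $W_t$, define the backward linear process

$$G_t=\sigma\Big(W_t+\sum_{j\ge0}H_jW_{t+j}\Big).$$

It satisfies $\operatorname{cov}(G_t,G_t)=\sigma^2I$ and $\operatorname{cov}(G_t,G_{t+k})=B_k$ for $k\ge1$. Its characteristic function is therefore the exponential factor on the right of (16). This proves (c).

Finally, (c) implies (a), because $N'+G$ is backward linear. ∎

### 4.4 Proof of Theorem 4

**Proof** Put $A=\Phi^\top$ and $y_t=(\Psi^*x)_t$, so that $y_t=C^\top x_t+Ay_{t+1}$. Stationarity gives $\psi(y)=g(y)-g(Ay)$ near zero. Insert this in (3) and shift the index in the second term. Since $y_t\to0$ as $t\to-\infty$, we obtain

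$$L(x)=\sum_t\Delta_{C^\top x_t}\,g(Ay_{t+1}) \tag{17}$$

for small $\|x\|$.

(i) Suppose $X$ is reversible up to noise. By Theorem 5, (4) holds for some $q\ge d$. For sequences supported on $t\ge0$, we have $L(x)=g(y_0)+\sum_{t\ge1}\psi(y_t)$, and the last sum does not involve $x_0$. Take $x$ supported on $[0,d)$ and a sequence $v$ supported on $[q,q+d)$. Repeated use of (4) gives

$$\Delta_{C^\top u}\Delta_p\,g(y_0)=-\sum_ku^\top B_kv_k,\qquad p=\sum_kA^kC^\top v_k .$$

By observability, $x\mapsto y_0$ is onto $\mathbb R^d$, and $v\mapsto p$ is onto $\operatorname{range}A^q=\operatorname{range}A^d$. Choosing linear right inverses of these maps and of $u\mapsto C^\top u$ gives (6).

Conversely, assume (6), and add $v_{[k]}$ to $x$, where $k\ge d$. For $t\le0$, this shifts $Ay_{t+1}$ by $A^{k-t}C^\top v\in\operatorname{range}A^d$. The corresponding term of (17) changes by $\beta(C^\top x_t,A^{k-t}C^\top v)$. The terms with $t>0$ do not involve $x_0$. Hence

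$$\Delta_{u_{[0]}}\Delta_{v_{[k]}}L(x)=\beta(C^\top u,A^kC^\top v).$$

This is (4) with geometrically decaying $B_k$, and Theorem 5 applies.

(ii) Suppose $\Phi$ is invertible and $X$ is reversible up to noise. Then (6) at $y=0$ gives $\Delta_cg(p)=g(c)+\beta(c,p)$ for all small $p\in\mathbb R^d$. By the fact at the end of Section 1.1, $g$ is quadratic on $\operatorname{range}C^\top$. Thus (17) is a polynomial of degree at most two, and $X$ is Gaussian.

If $X$ is Gaussian, then $y_0^\top Z_0$ is an independent summand of the Gaussian variable $\sum_tx_t^\top X_t$. It is Gaussian by Cramér's decomposition theorem. Every $y_0\in\mathbb R^d$ occurs, so $Z_0$ is Gaussian.

If $Z_0$ is Gaussian, we follow Proposition 3 of Bauer et al. (2016). Center $S$ and restrict it to its $\Phi$-invariant support, where its covariance $\Sigma$ is invertible. The matrix $\widetilde\Phi=\Sigma\Phi^\top\Sigma^{-1}$ has spectral radius less than one, and $\operatorname{cov}(S_t,S_{t+k})=\widetilde\Phi^k\Sigma$. So $S_t-\widetilde\Phi S_{t+1}$ is uncorrelated with, hence independent of, all later states. These residuals are therefore i.i.d., and $S$ is backward linear. A constant noise coordinate restores the mean. Thus $X$ is time-reversible, and in particular reversible up to noise. ∎

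### 4.5 Proofs of Corollaries 6 and 7

**Proof of Corollary 6** Let $\det\Theta(z)=\sum_{j=0}^n\pi_jz^j$, with $\pi_0=1$ and $\pi_n\ne0$. The polynomial matrix $P(z)=\operatorname{adj}(\Theta(z))\Phi(z)$ satisfies $P\Psi=(\det\Theta)I$. Hence the sequence $x_t=P_{-t}^\top a$ has $(\Psi^*x)_s=\pi_{-s}a$. This image is supported on $[-n,0]$ and equals $a$ at zero.

By shifting and rescaling, we also obtain a sequence $x'$, supported on $t\le n$, whose image is supported on $[0,n]$ and equals a given $b$ at zero. Let $x''$ be supported on $t\ge n+q$, and put $c=\sum_k\Psi_k^\top x_k''$. A fixed finite window suffices to obtain every $c\in\mathcal V^\perp$.

For small sequences, (4) shows that $\Delta_{x'}\Delta_{x''}L$ is constant. The images of $x$ and $x'$ overlap only at zero, so (3) gives

$$0=\Delta_x\Delta_{x'}\Delta_{x''}L(0)=\Delta_a\Delta_b\Delta_c\psi(0).$$

On $\mathcal V^\perp$, the continuous function $\Delta_a\Delta_b\psi(0)$ is therefore locally additive in each argument, hence bilinear. The fact at the end of Section 1.1 completes the proof. ∎

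**Proof of Corollary 7** Suppose $X$ is reversible up to noise. By the last statement of Proposition 8, (15) vanishes for all $i,j$. Steps 3 and 4 of Section 4.3 then give (4) for all $k\ge0$. So $\Delta_x\Delta_{x'}L(0)$ is bilinear near zero on every finite window, and $X$ is Gaussian. For the converse, take $G'=X$ and $N=G=Y=0$ in (2). ∎

## 5. Discussion and future work

The identifiability found by Bauer et al. (2016) survives hidden components and measurement noise exactly when non-Gaussian dependence extends over arbitrarily long lags, in the sense that (4) fails for every $q$. For invertible VAR dynamics, it is enough that the observed series is non-Gaussian. Example 3 shows that, in general, non-Gaussianity of the persistent shocks is not enough.

The equivalence in Theorem 5 concerns reversibility up to noise. For time-reversibility without added noise, Gaussian coupling is always necessary, and it is sufficient in the setting of Theorem 4(ii). We do not claim that it is sufficient in general. Our results also concern the law of the process. A test of (4) from a finite sample, and its behavior when the lag $q$ is unknown, remain to be developed.
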